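# A Topological Filter That Is Bayes Consistent with a Fixed Number of Neighbors

Claude

*Autonomous unpublished manuscript*

## Abstract

Topological filters select clean training data from the large same-label components of a $k$-nearest neighbor graph. Their published guarantees let $k$ grow with the sample size, a regime in which a local vote already suffices. We show that global structure removes this requirement. Our filter prunes the graph with a maximum matching between opposite labels and keeps the largest remaining component of each label. In every dimension $d\ge3$ it is Bayes consistent for every fixed $k\ge k_0(d)$. The constant $k_0(d)$ does not depend on the sample size, the distribution or the noise rate, so a single $k$ handles all noise rates below $1/2$. The mechanism is the long-range order of random-field spin systems. We also prove that this mechanism is absent in dimensions one and two.

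## 1 Introduction

Wu et al. [1] proposed to recognize corrupted labels from the connectivity of the data in feature space. Their algorithm, TopoFilter, builds a $k$-nearest neighbor (KNN) graph, keeps the largest component of each label, and peels these components by a local vote. They ask for two properties. The selected set should contain few corrupted points (*purity*) and most of the clean points (*abundancy*). Their thesis is that the global structure of the graph contains information that local methods miss.

Their theory leaves this thesis open. It takes $k\ge c\log^q n$ with $q>1$, and with so many neighbors the vote alone identifies the majority label. Their experiments, in contrast, use small constant values of $k$.

With $k$ fixed, the difficulty lies at noise rates close to $1/2$. If a rule reads boundedly many labels, its acceptance probability is continuous in the noise rate. It therefore treats clean and corrupted points almost alike as the rate approaches $1/2$. The same difficulty arises near the decision boundary of a continuous posterior. This leads to the question we study:

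> Can a filter on the KNN graph, with one fixed $k$, be asymptotically pure and abundant at every noise rate below $1/2$?

We prove that it can when $d\ge3$. We replace the local peeling by a global one, which removes as few points as possible so that no edge joins different labels. Our results are the following.

- **Consistency.** Followed by the largest-component step, this pruning recovers the Bayes classifier. No parameter of the algorithm depends on $n$ or on the noise rate (Theorem 1).
- **Finite samples.** For a variant of the filter, under bounded noise, all errors lie within distance $\widetilde O(n^{-1/d})$ of the boundaries of the class regions (Theorem 2).
- **A threshold in the dimension.** For $d\ge3$, the pruning alone misjudges at most an $e^{-ck}$ fraction of the data, for every distribution with a density. For $d\le2$ and every $k$, its purity tends to $1/2$ as the noise rate does (Theorem 3).

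**Related works.** The KNN vote is inconsistent for fixed $k$ [2] and consistent when $k\to\infty$ and $k/n\to0$ [3]. Its worst-case asymptotic excess risk is of order $k^{-1/2}$ [4]. The guarantees for KNN filters under label noise also use growing neighborhoods [1, 5]. The Hilbert kernel rule [6] is consistent without tuning, but it averages over the whole sample.

Pruning by a minimum vertex cover is due to Gottlieb, Kontorovich and Krauthgamer [7], who join oppositely labeled points that are closer than a margin. Kontorovich and Weiss [8] prove Bayes consistency when that margin is selected by structural risk minimization. Yang et al. [9] use the same pruning for adversarial robustness. We use it at bounded degree, with no scale to select. The canonical form of the pruned set goes back to Dulmage and Mendelsohn [10].

Our proof draws on the random-field Ising model. Imry and Ma [11] predicted that order survives weak disorder exactly when $d\ge3$. This was proved in [12, 13] for $d\ge3$ and by Aizenman and Wehr [14] for $d\le2$. We use the idea of Ding and Zhuang [15] of flipping the disorder inside a contour, together with the coarse-graining of Fisher, Fröhlich and Spencer [16]. Our screening lemma is related to the perturbation arguments in [14, 17]. Bhola et al. [18] observed numerically a similar symmetry breaking for maximum matchings of the diluted cubic lattice.

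## 2 Method

The data are points $x_1,\dots,x_n\in\mathbb R^d$ with noisy labels $\tilde y_j\in\{+,-\}$. As in [1], the graph $G$ joins two points if either is among the $k$ nearest neighbors of the other. An edge between different labels is a *conflict*. A set of points is *conflict-free* if it spans no conflict.

> **Algorithm 1: MatchFilter**
>
> 1. Build the KNN graph $G$.
> 2. Find the *survivors* $S$: the points that belong to every largest conflict-free set.
> 3. Form the *core*: for each label, the largest component of $G[S]$ with that label.
> 4. Let $\hat h(x)$ be the label of the core point nearest to $x$. Return the points with $\tilde y_j=\hat h(x_j)$.

The conflicts form a bipartite graph. By König's theorem, a point survives exactly when some maximum matching of conflicts misses it. Step 2 therefore needs one maximum matching and one search along alternating paths.

For classes with several connected pieces we also consider the *threshold variant*. Its core consists of all components of $G[S]$ with at least $(\log n)^{5d}$ points.

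### 2.1 Theoretical Guarantee of the Algorithm

**Notations.** The pairs $(x_j,\tilde y_j)$ are i.i.d., the features have a density $f$, and $\eta(x)=P(\tilde y=+\mid x)$. Let $h^*=\operatorname{sign}(\eta-\frac12)$. Suppose labels are flipped with probabilities below $1/2$, which may depend on $x$. If the true label is a function of $x$, then $h^*$ is the true label. If the noise is symmetric, then $h^*$ is the Bayes classifier of the clean distribution.

The constants $c,C>0$ depend only on $d$, and $C_k$ depends only on $d$ and $k$. They may change from line to line.

**Assumptions.** These parallel those of [1].

- **A1:** $f$ is positive and continuous on an open set $U$ of probability one.
- **A2:** $\eta$ is continuous on $U$.
- **A3:** The sets $U^\pm=\{x\in U:\pm(\eta(x)-\frac12)>0\}$ are nonempty and connected, and their union has probability one.

Since $U$ may omit the decision boundary, $\eta$ is allowed to jump there. No margin condition is assumed.

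**Theorem 1 (Purity and Abundancy).** *For every $d\ge3$ there is $k_0(d)$ such that the following holds for every fixed $k\ge k_0(d)$. Under A1–A3, for every compact $K\subset U^+\cup U^-$ and all large $n$,*
$$P(\hat h=h^*\text{ on }K)\ge1-n^{-2}.$$
*Almost surely, the risk of $\hat h$ converges to that of $h^*$, and the returned set differs from $\{j:\tilde y_j=h^*(x_j)\}$ in $o(n)$ points. For the threshold variant, the displayed bound and the convergence of the risk hold without A3.*

In particular, when $h^*$ is the true label, the filter returns $o(n)$ corrupted points and all but $o(n)$ clean points.

**Theorem 2 (Finite Samples).** *Let $d\ge3$, $k\ge k_0(d)$ and $n\ge n_0(d,k)$. Suppose that on a cube of side $s$ we have $f_0\le f\le2f_0$ and $\eta\ge\frac12+\varepsilon$, where*
$$\varepsilon s\,(nf_0)^{1/d}\ge(\log n)^{10}.$$
*Then, with probability at least $1-n^{-4}$, the threshold variant has $\hat h=+$ throughout the concentric cube of side $s/10$. The same holds with the labels exchanged.*

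For example, let $f_0\le f\le2f_0$ on $[0,1]^d$ and $|\eta-\frac12|\ge\varepsilon$. A union bound over a grid of cubes places all errors within distance $O(\varepsilon^{-1}n^{-1/d}\log^{10}n)$ of the class boundary or the boundary of the support. For Lipschitz boundaries, $n^{-1/d}$ is the minimax rate [19].

**Theorem 3 (Dimension Threshold).**

1. *Let $d\ge3$ and $k\ge k_0(d)$. Call $x_j$ misjudged if $\eta(x_j)\ne\frac12$ and exactly one of the statements $x_j\in S$ and $\tilde y_j=h^*(x_j)$ holds. For every density $f$ and every measurable $\eta$,*
$$\limsup_{n\to\infty}P(x_1\text{ is misjudged})\le e^{-ck}.$$
2. *Let $d\le2$ and $k\ge1$. Let $f$ be uniform on $[0,1]^d$ and $\eta\equiv\frac12+\varepsilon$. There is $\theta=\theta(d,k)>0$ such that, for both signs,*
$$\lim_{\varepsilon\downarrow0}\limsup_{n\to\infty}\big|P(x_1\in S,\ \tilde y_1=\pm)-\theta\big|=0.$$

**Sketch of Proof.** Complete proofs are in Appendix A. There are three steps.

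1. *Monotonicity.* The plus survivors form the least maximizer of a supermodular function, so they increase with the labels (Lemma 1).
2. *Screening.* On any bounded-degree graph, a slight excess of plus labels in a large region outweighs whatever happens outside it (Lemma 2). We may therefore compare with a reference labeling that is fair inside the region and plus outside.
3. *Long-range order.* For the reference labeling and $d\ge3$, the plus survivors fill the region except for small islands (Lemma 3).

Only the last step requires $k$ to be large. It concerns fair labels, which is why $k_0$ does not depend on the noise rate. The component step of the algorithm then discards the islands.

**Remark on the dimension.** For $d\le2$, one can append independent uniform coordinates to reach dimension three. This preserves A1–A3, so Theorem 1 applies. For data in $[0,1]^d$ with any $d$, one can replace $x$ by $(\gamma^{-1}(x),u,v)$, where $\gamma$ is the Hilbert curve and $u,v$ are independent uniform variables. Since $\gamma$ is continuous, measure preserving and almost everywhere invertible, A1 and A2 are preserved. The threshold variant is then consistent with the absolute constant $k=k_0(3)$.

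## 3 Conclusion

In dimension at least three, a global filter on a KNN graph of fixed degree attains asymptotically optimal purity and abundancy, with no knowledge of the noise rate.

The result has three limitations. Our $k_0(d)$ is large, and we have not tried to optimize it. As in [1], the representation is held fixed. The negative result for $d\le2$ concerns the pruning step, and we do not decide whether the whole algorithm is consistent in the plane without added coordinates.

## Appendix A: Proofs

All point sets are in general position, which holds almost surely.

### A.1 Monotonicity

Fix a finite graph with vertex set $V$ and maximum degree at most $\Delta$. Write $N[A]$ and $N^2[A]$ for the sets of vertices within distance one and two of $A$. We allow an auxiliary blank label, ordered by $-<0<+$. For a labeling $\ell$ with plus set $V^+$ and minus set $V^-$, define
$$s_\ell(A)=|A\cap V^+|-|N[A]\cap V^-|.$$
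This is a modular function minus a coverage function, so it is supermodular. If $\ell\le\ell'$, then $s_{\ell'}-s_\ell$ is increasing in $A$. Together these facts give
$$s_\ell(A)+s_{\ell'}(A')\le s_\ell(A\cap A')+s_{\ell'}(A\cup A')\qquad(\ell\le\ell').\tag{1}$$

For $\Omega\subset V$ and $\xi\subset V\setminus\Omega$, let
$$\Phi_\Omega(\xi,\ell)=\max_{A\subset\Omega}s_\ell(A\cup\xi).$$
By (1), the maximizers are closed under intersection. Let $P_\Omega(\xi,\ell)$ be the least one, and put $P(\ell)=P_V(\emptyset,\ell)$.

**Lemma 1 (Monotonicity).**

*(a) $P_\Omega(\xi,\ell)$ consists of plus points and is increasing in $\xi$ and $\ell$. It depends only on $\xi\cap N^2[\Omega]$ and the labels in $N[\Omega]$.*

*(b) If $\Omega\subset\Omega'$ and $A=P_{\Omega'}(\xi,\ell)$, then $A\cap\Omega=P_\Omega((A\cup\xi)\setminus\Omega,\ell)$.*

*(c) If $\ell$ has no blanks, then $P(\ell)$ is the set of plus survivors.*

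*(d) For $\xi\subset\xi'$, the function $\Psi(\ell)=\Phi_\Omega(\xi',\ell)-\Phi_\Omega(\xi,\ell)$ is increasing and takes values in an interval of length $(\Delta+2)|\xi'\setminus\xi|$. Turning a point of $P_\Omega(\xi',\ell)\setminus P_\Omega(\xi,\ell)$ into a minus lowers $\Psi$ by at least one.*

*Proof.* (a) Removing a non-plus point from a set does not lower $s_\ell$. For monotonicity, apply (1) to optimal sets for $(\xi,\ell)\le(\xi',\ell')$. Their intersection is then optimal for $(\xi,\ell)$. Locality follows from
$$s_\ell(A\cup\xi)-s_\ell(\xi)=|A\cap V^+|-|(N[A]\setminus N[\xi])\cap V^-|.$$

(b) The set $A\cap\Omega$ is optimal for the smaller problem. Replacing it by the least optimal set gives a maximizer of the larger problem, which must contain $A$.

(c) For $A\subset V^+$, the largest conflict-free set with plus part $A$ is $A\cup(V^-\setminus N[A])$. Its size is $s_\ell(A)+|V^-|$.

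(d) For $\ell\le\ell'$, apply (1) to optimal sets for $(\xi',\ell)$ and $(\xi,\ell')$. This gives $\Psi(\ell)\le\Psi(\ell')$. Adding a vertex to a set changes $s_\ell$ by an amount in $[-\Delta-1,1]$, which bounds the range.

Now let $x\in P_\Omega(\xi',\ell)\setminus P_\Omega(\xi,\ell)$. Every maximizer for $\xi'$ contains $x$, and some maximizer for $\xi$ does not. Making $x$ blank therefore lowers $\Psi$ by one. Passing from blank to minus cannot raise it. ∎

### A.2 Screening

For a labeling $\ell$ of $W\subset V$, let $\ell^+$ and $\ell^-$ be its extensions by plus and by minus outside $W$. Starting from any labeling $\ell_0$ of $W$, turn each plus into a minus at an independent exponential time of mean one. Let $\ell_u$ be the labeling at time $u$.

**Lemma 2 (Screening).** *Let $J\in\mathbb N$, $\delta>0$ and $w=\lceil e(\Delta+2)/\delta\rceil$. If the graph ball of radius $2Jw$ about $x$ lies in $W$, then*
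$$\Pr\big(x\in P(\ell_{J\delta}^+)\setminus P(\ell_0^-)\big)\le|W|e^{-J}.$$

*Proof.* The set $D_u=W\cap P(\ell_u^+)\setminus P(\ell_0^-)$ decreases in $u$. We claim that whenever $N^2[\Omega]\subset W$,
$$\delta\,E|D_{v+\delta}\cap\Omega|\le(\Delta+2)\,E\big|D_v\cap(N^2[\Omega]\setminus\Omega)\big|.\tag{2}$$

Condition on the process up to time $v$, and put
$$Z=D_v\cap(N^2[\Omega]\setminus\Omega),\qquad\xi'=P(\ell_v^+)\setminus\Omega,\qquad\xi=\xi'\setminus Z.$$
Then $\xi\cap N^2[\Omega]\subset P(\ell_0^-)$. For $u\ge v$, Lemma 1(a,b) gives
$$P_\Omega(\xi,\ell_u^+)\subset P(\ell_0^-),\qquad P_\Omega(\xi',\ell_u^+)\supset P(\ell_u^+)\cap\Omega.$$
By Lemma 1(d), each flip of a point currently in $D_u\cap\Omega$ lowers $\Psi(\ell_u^+)$ by at least one, and no flip raises it. So there are at most $(\Delta+2)|Z|$ such flips. They occur at rate $|D_u\cap\Omega|$. Integrating over $u\in[v,v+\delta]$ and using that $D_u$ decreases proves (2).

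Let $g_j(r)$ be the expected number of points of $D_{j\delta}$ within graph distance $2r$ of $x$. For $r<Jw$, (2) gives
$$\delta\,g_{j+1}(r)\le(\Delta+2)\big(g_j(r+1)-g_j(r)\big).$$
Sum over $w$ consecutive radii and use that $g_{j+1}$ is increasing. This yields $g_{j+1}(r)\le e^{-1}g_j(r+w)$ whenever $r+w\le Jw$. Hence $g_J(0)\le e^{-J}g_0(Jw)\le e^{-J}|W|$. ∎

### A.3 Long-range order

**Blocks.** A *block* is a closed unit cube with integer corners. Two blocks *touch* if they intersect, and connectivity of sets of blocks refers to this relation. Distances between blocks are sup-distances between their centers. Write $\Lambda_r=[-r,r]^d$, and regard edges as line segments.

Put $a=(\lceil4\sqrt d\rceil+2)^d$ and $M=k/(3a)$. A block is *regular* if it contains between $M/2$ and $3M$ points. It is *sound* if all blocks within distance $r_0$ of it are regular. For a suitable $r_0=r_0(d)$, every point configuration has the following two properties.

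- **(G1)** A point in a sound block is adjacent to all other points in that block and in the blocks touching it.
- **(G2)** An edge that meets a sound block has both endpoints in blocks within distance $r_0$ of it.

For (G1), the ball of radius $2\sqrt d$ about the point meets at most $a$ blocks, so it contains at most $3aM=k$ points.

For (G2), let $y$ be among the $k$ nearest neighbors of $x$, and let $z\in[x,y]$ lie in a sound block. The open ball $B(x,|x-y|)$ contains at most $k$ points. If $|x-y|>r$, it contains a ball of radius $r$ whose closure contains $z$. For a large $r=r(d)$, that ball contains more than $6a$ blocks. Taking $r_0\ge2r+2$ makes them all regular, so they hold more than $k$ points. This is a contradiction, so $|x-y|\le r$.

**The reference model.** Let $\Pi$ be a Poisson process on $\mathbb R^d$ whose intensity function lies between $M$ and $2M$. Let $L$ be an integer and $W=\Pi\cap\Lambda_{3L}$. Give $W$ independent fair labels $\lambda$, and label all other points plus.

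There are finitely many conflicts. Let $\kappa(\lambda)$ be the least number of points whose deletion removes them. By Lemma 1(c), there is such a deletion whose remaining plus points are exactly $P(\lambda^+)$, where points in no conflict are included. Call the remaining points *kept*.

For $i\in\{+,-\}$, a block is *$i$-good* if every block within distance $r_0$ of it is sound and contains a kept point with label $i$. By (G1), touching good blocks have the same sign. A *contour* is a connected component of the blocks that are not good.

**Lemma 3 (Long-range order).** *Let $d\ge3$ and let $M$ be sufficiently large in terms of $d$. Almost surely all contours are finite. For every block $B_0$ and every $N_0\ge1$,*
$$\Pr(\text{a contour of at least }N_0\text{ blocks contains or surrounds }B_0)\le\exp(-cMN_0^{1/4}).$$

*Proof.* **Step 1: faulty blocks.** Call a block *faulty* if it is irregular or has no kept point. Suppose all blocks within distance $r_0$ of $B$ are sound and contain kept points. By (G1) these points share one label, so $B$ is good.

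Hence every non-good block is within distance $2r_0$ of an irregular block, or within distance $r_0$ of a block with no kept point. Conversely, these cubical neighborhoods consist entirely of non-good blocks. A contour of $N$ blocks therefore contains at least $bN$ faulty blocks, where $b=(4r_0+1)^{-d}$.

Blocks are irregular independently, each with probability at most $e^{-cM}$. For large $M$, their $2r_0$-neighborhoods have only finite components. Only finitely many regular blocks are faulty, since only finitely many points are deleted. So all contours are finite.

**Step 2: erasing a contour.** Let $\Gamma$ be a contour of $N$ blocks. Let $O_0,O_1,\dots$ be the components of its complement in $\mathbb R^d$, with $O_0$ unbounded. We use a standard consequence of the unicoherence of $\mathbb R^d$: each complementary component of a compact connected set has connected boundary. Thus the blocks of $O_j$ that touch $\Gamma$ form a connected set. They are good, so they have a common sign $\sigma_j$.

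Let $A$ be the set of blocks in those $O_j$ with $\sigma_j\ne\sigma_0$. Minus-good blocks lie in $\Lambda_{3L}$, and so does everything they surround. Hence $A\subset\Lambda_{3L}$, and also $\Gamma\subset\Lambda_{3L}$ if $\sigma_0=-$.

Let $\lambda^A$ be $\lambda$ with the labels in $A$ reversed. Form a new set from the kept points outside $\Gamma$ and all points of label $\sigma_0$ in $\Gamma$. We claim that it is conflict-free for $\lambda^A$.

Consider an edge between two of its points. If the edge avoids $\Gamma$, its endpoints had equal labels and lie in the same $O_j$, so their labels remain equal. Suppose it meets $\Gamma$. An endpoint in $\Gamma$ has label $\sigma_0$. From an endpoint in $O_j$, the edge reaches $\Gamma$ through a $\sigma_j$-good block. By (G2) and (G1), that endpoint had label $\sigma_j$, so its new label is $\sigma_0$. This proves the claim.

We now count the points gained. Let $n_B$ be the number of points in $B$. Let $X_B$ be the absolute difference between its two label counts if $B\subset\Lambda_{3L}$, and let $X_B=0$ otherwise. The gain in a block $B\in\Gamma$ is at least

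- $M/4-X_B$ if $B$ is regular and had no kept point;
- $-X_B$ if $B$ is sound, because its kept points had a single label;
- $-n_B$ in every case.

The number of unsound blocks in $\Gamma$ is at most $C$ times the number of irregular blocks in $\Gamma$. Therefore
$$F(A):=\kappa(\lambda)-\kappa(\lambda^A)\ge\frac{bMN}4-\sum_{B\in\Gamma}Y_B,\tag{3}$$
where $Y_B=X_B+(n_B+CM)\mathbf 1\{B\text{ irregular}\}$.

Let $\mathcal G_N$ be the family of connected sets of $N$ blocks lying within distance $N$ of $B_0$. It contains every contour of size $N$ that contains or surrounds $B_0$, and $|\mathcal G_N|\le C^N$. We show that both random terms in (3) are uniformly small.

**Step 3: the local term.** The $Y_B$ are independent. For a small constant $\vartheta\le b/32$, the Poisson moment generating function and the Cauchy–Schwarz inequality give
$$Ee^{\vartheta Y_B}\le2e^{2M(\cosh\vartheta-1)}+e^{C\vartheta M-cM}\le3e^{2M\vartheta^2}.$$
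By Chernoff's inequality and a union bound, for large $M$,
$$\Pr\Big(\sum_{B\in\Gamma}Y_B>\frac{bMN}8\text{ for some }\Gamma\in\mathcal G_N\Big)\le e^{-cMN}.\tag{4}$$

**Step 4: increments of $F$.** Define $F(A)$ for any finite set of blocks by reversing only the labels of $W$ that lie in $A$. Let $A,A'$ be deterministic with $|A\triangle A'|\le v$. Condition on $\Pi$ and on the labels outside $A\triangle A'$.

Then $F(A)-F(A')$ is an odd function of the remaining fair labels, so it has mean zero. Changing one label changes $\kappa$ by at most one, and hence changes this difference by at most two. Apply the bounded differences inequality and then average over the Poisson number of points in $A\triangle A'$. This gives
$$Ee^{\vartheta(F(A)-F(A'))}\le\exp\big(2Mv(e^{\vartheta^2/2}-1)\big)\le e^{2Mv\vartheta^2}\qquad(0\le\vartheta\le1).$$
Consequently,
$$\Pr\big(F(A)-F(A')>u\big)\le e^{-u^2/(8Mv)}\qquad(0\le u\le4Mv).\tag{5}$$

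**Step 5: coarse-graining.** Let $\mathcal A_N$ be the family of finite sets $A$ of blocks such that, for some $\Gamma\in\mathcal G_N$, every boundary face of $A$ belongs to a block of $\Gamma$. The set $A$ of Step 2 is of this form. Each such set has at most $2dN$ boundary faces.

Let $A_j$ be the union of the dyadic cubes of side $2^j$ in which $A$ has density greater than $1/2$. Thus $A_0=A$. For a box $Q$ with sides at most $2^{j+1}$, the discrete Poincaré inequality states that
$$\min(|A\cap Q|,|Q\setminus A|)\le C2^j\,\#\{\text{boundary faces of }A\text{ interior to }Q\}.$$
Applying it to single cubes gives $|A_j\triangle A_{j+1}|\le C2^jN$.

Next consider a pair of face-adjacent cubes, one inside $A_j$ and one outside. By the same inequality, their union has at least $c2^{j(d-1)}$ boundary faces of $A$ in its interior. So there are at most
$$m_j=CN2^{-j(d-1)}$$
such pairs. These pairs determine $A_j$, and $A_j=\emptyset$ once $m_j<1$.

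Each pair contains a block of $\Gamma$. List the pairs in the order in which a walk of length at most $2N$ covering $\Gamma$ visits them. Encode the list by the orientations of the pairs and by their successive displacements, starting from $B_0$. The displacements have total length at most $CN$, so a list of $m$ pairs has at most $(CN/m)^{Cm}$ encodings. As $A$ ranges over $\mathcal A_N$, the pair $(A_j,A_{j+1})$ therefore takes at most
$$\exp\big(C(j+1)N2^{-j(d-1)}\big)\le\exp\big(C(j+1)N4^{-j}\big)$$
values. The last inequality uses $d\ge3$.

Choose $u_j=cMN2^{-j/4}$ with $\sum_ju_j<bMN/8$. By (5), the probability that $F(A_j)-F(A_{j+1})>u_j$ for some $A\in\mathcal A_N$ is at most
$$\exp\big(C(j+1)N4^{-j}-cMN2^{-3j/2}\big).$$
For large $M$, the first term in the exponent is at most half the second, for every $j$. Only levels with $4^j\le CN$ occur, and for these $N2^{-3j/2}\ge cN^{1/4}$. Telescoping down to $F(\emptyset)=0$ gives
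$$\Pr\big(F(A)\ge bMN/8\text{ for some }A\in\mathcal A_N\big)\le e^{-cMN^{1/4}}.\tag{6}$$

By (3), a contour in $\mathcal G_N$ forces the event in (4) or the event in (6). Summing over $N\ge N_0$ completes the proof. ∎

We now fix $k_0(d)$ so that Lemma 3 holds with $cM\ge10$ whenever $k\ge k_0(d)$.

### A.4 The survivors in a biased region

Fix integers $L$ and $t$. Call a labeled configuration in $\Lambda_{4L}$ *successful* if there is a set of blocks of $\Lambda_L$, called the *sea*, such that the following hold for every finite sample that agrees with it in $\Lambda_{4L}$.

1. In each sea block, the survivors are exactly the plus points, and there is at least one. All these points lie in a single component $\mathcal C$ of $G[S]$.
2. Every point of $\Lambda_L$ is within distance $Ct^4$ of a sea block.
3. Every other component of $G[S]$ with a point in $\Lambda_L$ has at most $C_kt^{4d+1}$ points.

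**Proposition 4.** *Let $d\ge3$ and $k\ge k_0(d)$. Give the process $\Pi$ independent labels, with plus probability at least $\frac12+\varepsilon$ in $\Lambda_{4L}$. Suppose $t\ge C_k$ and $\varepsilon L\ge C_kt^4$, and put $\rho=C_kL^{2d+2}e^{-t}$. Then the configuration is successful with probability at least $1-\rho$. Moreover, the sea can be chosen so that each given block of $\Lambda_L$ belongs to it with probability at least $1-\rho-e^{-cM}$.*

*Proof.* **Localizing the graph.** Outside an event of probability $CL^de^{-t}$, two things hold in $\Lambda_{4L}$. Every block has at most $4M+t$ points, and every cube of side $t$ with integer corners has more than $k$ points.

The argument for (G2) then shows that every edge meeting $\Lambda_{3L}$ has length at most $Ct$. The neighbor balls that define these edges lie in $\Lambda_{4L}$. So the edges meeting $\Lambda_{3L}$ are the same in every configuration that agrees with $\Pi$ on $\Lambda_{4L}$.

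Let $\ell_0$ be the actual labeling of $W=\Pi\cap\Lambda_{3L}$. Every conflict of $\ell_0^-$ has an endpoint in $W$, so $P(\ell_0^-)$ is also the same in all these configurations. By Lemma 1, its points are plus survivors whatever the sample looks like outside $\Lambda_{4L}$.

**Comparing with fair labels.** A KNN graph in $\mathbb R^d$ has maximum degree at most $Ck$ [4, Chapter 11]. Apply Lemma 2 to the graph induced on $\Pi\cap\Lambda_{4L}$, with $J=t$ and $\delta=\varepsilon/t$. The required graph ball about a point of $\Lambda_{5L/2}$ has Euclidean radius at most $C_kt^3/\varepsilon\le L/2$, so it lies in $W$.

Since $(\frac12+\varepsilon)e^{-\varepsilon}\ge\frac12$, a further independent thinning turns $\ell_\varepsilon$ into a fair labeling $\lambda\le\ell_\varepsilon$. Except with conditional probability $|W|^2e^{-t}\le C_kL^{2d+2}e^{-t}$, we obtain
$$P(\lambda^+)\cap\Lambda_{5L/2}\subset P(\ell_0^-).\tag{7}$$

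**Islands.** Apply Lemma 3 to $\lambda$. Except with probability $CL^de^{-t}$, no contour of at least $t^4$ blocks contains or surrounds a block of $\Lambda_{4L}$. Fill the holes of every contour, and call the maximal filled contours containing a block of $\Lambda_{4L}$ *islands*. Islands do not touch one another, and each fits in a cube of side $t^4$. Call the remaining blocks of $\Lambda_{4L}$ *free*. Free blocks are good.

The blocks touching an island from outside form a connected set of good blocks. Hence a path of blocks in $\Lambda_{4L}$ between two free blocks can be rerouted through good blocks, moving by at most $t^4+1$. All free blocks therefore have the same sign. Some free block lies outside $\Lambda_{3L}$, so that sign is plus.

By (7), every block within distance $r_0$ of a free block of $\Lambda_{2L}$ is sound and contains an actual plus survivor.

Let the sea consist of the free blocks of $\Lambda_L$. Property 2 follows from the size of the islands. The probability bound for a given block follows from Lemma 3 with $N_0=1$.

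**Property 1.** Let $P$ be the set of actual plus survivors. A minus point in a sea block is adjacent to $P$ by (G1), so it does not survive. If $x$ is a plus point in a sea block, then all its minus neighbors lie in $N[P]$, by (G2) and (G1). If $x$ were missing from $P$, adding it would increase $s$, so $x\in P$. Finally, rerouting and (G1) show that the survivors in the free blocks of $\Lambda_{3L/2}$ lie in one component $\mathcal C$.

**Property 3.** By (G2) and (G1), any edge of $G[S]$ that meets a free block of $\Lambda_{3L/2}$ belongs to $\mathcal C$. Any other component with a point in $\Lambda_L$ is therefore confined to one island. It has at most $t^{4d}(4M+t)$ points. ∎

### A.5 Proofs of Theorems 1 and 2

*Proof of Theorem 2.* First replace the sample by a Poisson process of intensity $nf$. Center the cube at the origin and take $\beta=(M/(nf_0))^{1/d}$ as the unit of length. Put $L=\lfloor s/(8\beta)\rfloor$ and $t=\lceil8\log n\rceil$.

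The intensity on $\Lambda_{4L}$ now lies between $M$ and $2M$. Success depends only on this cube, so the intensity elsewhere is irrelevant. By hypothesis, $\varepsilon L\ge(\log n)^{10}/C_k$. Also $L\le n^{1/d}$, because $f_0s^d\le1$. Proposition 4 thus gives success except with probability $C_kn^{-5}$.

The Poisson process has exactly $n$ points with probability at least $1/(3\sqrt n)$. Conditioning on this event shows that the original sample is successful with probability at least $1-n^{-4}$.

On success, for large $n$,
$$|\mathcal C|\ge(L/(Ct^4))^d>(\log n)^{5d}>C_kt^{4d+1}.$$
So $\mathcal C$ belongs to the core, and no other component with a point in $\Lambda_L$ does. By Property 2, $\hat h=+$ on $\Lambda_{L/2}$, which contains the cube of side $s/10$. ∎

*Proof of Theorem 1.* By A1 and A2, every point of $U^+\cup U^-$ is the center of a fixed cube that satisfies the hypotheses of Theorem 2 for large $n$. Call the open concentric cube of one tenth the side its *inner cube*. Covering $K$ by finitely many inner cubes proves the displayed bound for the threshold variant.

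For Algorithm 1, we first show that the component $\mathcal C$ of a fixed cube has linear size. Here $L\asymp n^{1/d}$. Put $L'=\lceil\sqrt L\rceil$, and pack $c(L/L')^d$ disjoint integer translates of $\Lambda_{4L'}$ into $\Lambda_L$. By Proposition 4 and Markov's inequality, each translate has probability at least $1/2$ of being successful with a sea of at least $(L')^d$ blocks.

These events are independent for the Poisson process. Hence at least a quarter of them occur, except with probability $e^{-cL^{d/2}}$. Each one gives a component too large for Property 3, which must therefore be $\mathcal C$. Conditioning on the sample size as before, we obtain $|\mathcal C|\ge\alpha n$ with probability $1-O(n^{-4})$, where $\alpha>0$ does not depend on $n$.

Fix one such cube in each of $U^\pm$, with a common $\alpha$. By A3, there are compact connected sets $K^\pm\subset U^\pm$ that contain $K\cap U^\pm$ and the centers of these cubes, and whose union has probability at least $1-\alpha/4$. Cover each $K^\pm$ by finitely many inner cubes centered in it, including the fixed one. With probability $1-O(n^{-4})$, all the corresponding configurations are successful, and at most $\alpha n/2$ sample points lie outside the inner cubes.

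If two inner cubes overlap, their components $\mathcal C$ coincide, by Properties 2 and 3. Since $K^\pm$ is connected, we obtain a single component $\mathcal C^\pm$ for each label, of size at least $\alpha n$. Any other component has polylogarithmic size if it has a point in an inner cube, and at most $\alpha n/2$ points otherwise. So the core is $\mathcal C^+\cup\mathcal C^-$. As in the proof of Theorem 2, $\hat h=h^*$ on every inner cube, and hence on $K$.

Finally, exhaust $U^+\cup U^-$ by compact sets and apply the Borel–Cantelli lemma. This gives the convergence of the risk, because points with $\eta=\frac12$ contribute no excess risk. Under A3, the strong law of large numbers then gives the statement about the returned set. ∎

### A.6 Proof of Theorem 3

**Part 1.** Let $\Pi$ have constant intensity $M$ and constant plus probability $p>\frac12$. Call $y\in\Pi$ *certified* if, in every finite sample agreeing with $\Pi$ on $y+\Lambda_{5L}$, it survives exactly when its label is plus.

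If the block $B=[0,1]^d$ lies in the sea, all its points are certified. Take $t=\lceil(2d+3)\log L\rceil$, with $L$ so large that $\rho\le e^{-cM}$. By the Mecke formula and the Cauchy–Schwarz inequality, a point added at the origin is uncertified with probability at most
$$M^{-1}E\big[n_B\mathbf 1\{B\text{ is not in the sea}\}\big]\le2e^{-cM/2}\le e^{-c'k}.$$
Here $c'$ depends only on $d$. Only the choice of $L$ depends on $p$.

Now let $x$ be a Lebesgue point of both $f$ and $f\eta$, with $f(x)>0$ and $\eta(x)>\frac12$. Condition on $x_1=x$ and magnify about $x$ by the factor $(nf(x)/M)^{1/d}$. On every fixed cube, the other labeled points converge in total variation to the process above with $p=\eta(x)$. So the conditional probability that $x_1$ is misjudged has limit superior at most $e^{-c'k}$. The case $\eta(x)<\frac12$ is symmetric. The reverse Fatou lemma completes the proof.

**Part 2.** We adapt the argument of Aizenman and Wehr [14]. Let $\Pi$ have unit intensity and fair labels $\ell$. Put
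$$\Omega_L=\Pi\cap\Lambda_L,\qquad\xi_L=N^2[\Omega_L]\setminus\Omega_L,$$
$$P_L^0=P_{\Omega_L}(\emptyset,\ell),\qquad P_L^1=P_{\Omega_L}(\xi_L,\ell).$$
These sets are computed in any finite subgraph containing $N[\Omega_L\cup\xi_L]$. Degrees are bounded and edge lengths have exponential tails, so $E|\xi_L|\le C_kL^{d-1}$.

By Lemma 1(a,b), on each fixed bounded region $P_L^0$ eventually increases and $P_L^1$ eventually decreases with $L$. The limits do not depend on the exhausting sequence of domains. So the difference $D$ of the two limits is a translation-covariant function of the labeled process, and $D\cap\Lambda_L\subset P_L^1\setminus P_L^0$. We claim that its intensity $\nu$ is zero.

Let $\Pr_p$ be the law with plus probability $p$ inside $\Lambda_L$ and $\frac12$ outside. Let $\Psi$ be the function of Lemma 1(d) for the pair $\emptyset\subset\xi_L$. Russo's formula, applied conditionally on $\Pi$, gives
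$$\frac{d}{dp}E_p\Psi\ge E_p|D\cap\Lambda_L|.$$
The bound on the range of $\Psi$ now shows that, for every fixed $R$ and all large $L$,
$$\int_0^RL^{-d}\,E_{1/2+u/L}|D\cap\Lambda_L|\,du\le C_k.\tag{8}$$

Suppose $\nu>0$. By the ergodic theorem, $\Pr_{1/2}(|D\cap\Lambda_L|\ge\nu L^d)\to1$. The likelihood ratio of $\Pr_{1/2+u/L}$ with respect to $\Pr_{1/2}$ has second moment
$$\exp\big(4u^2(2L)^d/L^2\big),$$
which is bounded in $L$ because $d\le2$. So the same event has probability tending to one under $\Pr_{1/2+u/L}$. Fatou's lemma and (8) give $R\nu\le C_k$ for every $R$, a contradiction.

Thus $\nu=0$. For a point added at the origin, the probabilities of belonging to $P_L^0$ and to $P_L^1$ therefore converge to a common limit $\theta$. We have $\theta>0$, since a plus point with only plus neighbors belongs to $P_L^0$.

In the finite sample, magnify about $x_1$ by the factor $n^{1/d}$. By Lemma 1, the event that $x_1$ is a plus survivor lies between the events $x_1\in P_L^0$ and $x_1\in P_L^1$. For fixed $L$, these events are determined by the labeled graph on $N^2[\Omega_L]$, which converges in law to its Poisson counterpart. Letting $n\to\infty$, then $\varepsilon\downarrow0$, and then $L\to\infty$ proves the claim for the plus sign. Exchanging the labels proves it for the minus sign, with the same $\theta$. ∎
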